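# Tight Deterministic Bounds on Rounds of Hessian–Vector Products for High-Dimension Convex Min–Max QCQPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed algorithm of Chen and Liu for convex quadratically constrained quadratic programs (QCQPs) reads its data in rounds, each of which multiplies one vector by all $m$ Hessians. We determine, up to absolute constants, how many rounds a deterministic algorithm needs in high dimension to minimize the largest of $m$ convex quadratics to accuracy $\varepsilon$ over a convex set of radius $R$. Each Hessian may have its own, arbitrary, known eigenvalue bounds, and computation between rounds is free. The answer is the least $k$ with $R^2\Psi_k/k^3\le\varepsilon$. Here $\Psi_k$ is obtained by deleting $k$ eigenvalue bounds in total, as favorably as possible, and taking the largest sum of $k$ remaining bounds of one Hessian. Under a Frobenius or trace bound, the optimal error after $k$ rounds is of order $k^{-5/2}$ or $k^{-3}$, whatever $m$ is. Under exponential eigenvalue decay, adding constraints raises the number of rounds from $\log(1/\varepsilon)$ to $\varepsilon^{-1/3}$. If the eigenvalue bounds are bounded away from zero, the lower bound also holds for randomized algorithms in sufficiently high dimension.

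## 1 Introduction

The subject of this paper is the convex quadratically constrained quadratic program (QCQP)

$$
\begin{aligned}
\underset{x\in\mathbb X,\ u\in\mathbb R}{\text{minimize}}\quad & u\\
\text{subject to}\quad & f_i(x):=\tfrac12x^TP_ix+q_i^Tx+c_i\le u,\qquad i=1,\dots,m.
\end{aligned}\tag{1}
$$

The matrices $P_i\in\mathbb R^{n\times n}$ are positive semidefinite (PSD). The set $\mathbb X$ is compact and convex, contains the origin, and lies in the Euclidean ball of radius $R$ about it. Put $F=\max_if_i$ and $F^*=\min_{\mathbb X}F$, and call $F(x)-F^*$ the *error* of $x\in\mathbb X$. Multiple kernel learning [8] leads to problems of this form, as does testing convex quadratic inequalities for feasibility. A convex quadratic objective can be handled by bisection (Section 4.2).

Chen and Liu [4] designed the PC²PM algorithm for Hessians that are too large to factor or to keep on one machine. Its expensive operation is what we call a *round*: a vector $v$ is chosen, and the machines compute $P_1v,\dots,P_mv$. The step sizes of PC²PM are built from Frobenius norms, and its main application has trace-normalized Hessians. Chen and Liu prove convergence but no rate. We ask how few rounds any algorithm could use given spectral information of this kind, and how the answer depends on $m$.

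If all that is known is a bound $L$ on the largest eigenvalues, the deterministic answer is of order $\sqrt{LR^2/\varepsilon}$ for every $m$ [12, 13]. Zhang and Lan [15] obtain matching bounds for general smooth constraints. For a single Hessian, the rest of the spectrum is known to matter. Conjugate gradients dispose of outlying eigenvalues cheaply [1]. Liu et al. [9] give spectrum-dependent bounds for one quadratic, optimal up to logarithms under Schatten-norm bounds. Sharp randomized lower bounds in terms of the condition number appear in [5].

These results do not settle (1), because different Hessians can have unrelated eigenvectors. Treating the Hessians one at a time multiplies the number of rounds by $m$. Replacing them by the common upper bound $\sum_iP_i$ can multiply the trace by $m$. The closest lower bound for many functions that we know is due to Carmon et al. [3]. It shows that about $m(LR^2/\varepsilon)^{1/3}$ individual evaluations are needed for general smooth functions, and it concerns neither quadratics nor their spectra.

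We answer the question for all eigenvalue bounds at once. Suppose that the $j$-th largest eigenvalue of $P_i$ is at most $\sigma_{ij}$, where $\sigma_{i1}\ge\sigma_{i2}\ge\dots\ge0$. For integers $k\ge1$, define

$$
\Psi_k=\min_{\substack{r_1,\dots,r_m\in\mathbb Z_{\ge0}\\ r_1+\dots+r_m\le k}}\ \max_i\sum_{j=r_i+1}^{r_i+k}\sigma_{ij},
\qquad \Phi(k)=\frac{R^2\Psi_k}{k^3},
\qquad k_\varepsilon=\min\{k:\Phi(k)\le\varepsilon\}.\tag{2}
$$

Our results are as follows. In the lower bounds, $\mathbb X$ is the ball.

(i) Every deterministic algorithm needs at least $k_\varepsilon/6-1$ rounds, already in dimension $O(k_\varepsilon)$. In larger dimension, this remains true if any fixed number of vectors may be sent in each round.

(ii) In every dimension, $972k_\varepsilon$ rounds of one vector each suffice. The algorithm knows the bounds $\sigma_{ij}$ and solves explicit convex subproblems between rounds, whose cost we do not count.

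(iii) If all Hessians have the same bounds and $k_\varepsilon>32$, a deterministic algorithm that requests single products $P_iv$ one after another needs $\Omega(mk_\varepsilon)$ of them in high dimension. Jacobi-style rounds therefore lose only a constant factor in the total number of products.

(iv) If $\inf_{i,j}\sigma_{ij}>0$, randomized algorithms need at least $k_\varepsilon/12-1$ rounds. Our proof of this requires a dimension at least exponential in the number of rounds.

Several ingredients come from earlier work. The hard instances use the classical quadratic chain and resisting oracle [12, 13], and spreading a chain over many functions is done in [3]. The new step is to share each link among the constraints so as to realize (2). The divergence recursion behind (iv) follows Simchowitz et al. [14]. The algorithm draws on ball-oracle acceleration [2] and subspace minimization [11]. It learns PSD lower models by rank-one updates, as Loginov et al. [10], following Ouyang, do for one quadratic on $\ell_p$ balls. Letting each step either make progress or improve a model is also the idea of Karmarkar et al. [6]. The new step here is a separate curvature counter for each constraint, which avoids any loss in $m$.

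Section 2 describes the model and the algorithm, and Section 3 contains the bounds. Section 4 treats implementation, Section 5 evaluates (2) in examples, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Algorithm Description

### 2.1 PC²PM and the Round Model

PC²PM is an extragradient iteration [7] on the Lagrangian, with an adaptive step size. Its predictor uses the products $P_ix^k$, and its corrector uses the products of the $P_i$ with the predicted point. One iteration thus costs two rounds.

We allow any algorithm with this kind of access. It knows $\mathbb X$, $R$, the vectors $q_i$, the scalars $c_i$ and the bounds $\sigma_{ij}$. It chooses each vector in $\mathbb R^n$ as an arbitrary function of what it has seen, and it finally returns a point $\hat x\in\mathbb X$. For a randomized algorithm, these functions are measurable and also depend on a random seed.

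### 2.2 A Tube Algorithm for Convex QCQPs

The algorithm that attains our lower bound keeps the span $S$ of the vectors sent so far, together with an approximation $N_i$ of each $P_i$. Initially $S=\{0\}$ and $N_i=0$. The corresponding model of $f_i$ is

$$\underline f_i(x)=\tfrac12x^TN_ix+q_i^Tx+c_i.$$

To *probe* a point $y\notin S$, let $v$ be the unit vector in the direction of $y-\Pi_Sy$, where $\Pi_S$ is the orthogonal projector onto $S$. Spend one round on $v$ and set

$$
a_i=\frac{(P_i-N_i)v}{\sqrt{v^T(P_i-N_i)v}},\qquad N_i\leftarrow N_i+a_ia_i^T,\qquad S\leftarrow S+\operatorname{span}\{v\},\tag{3}
$$

with $a_i=0$ when the denominator vanishes. Probing a point of $S$ costs no round and returns $v=0$ and $a_i=0$.

The models will be exact on $S$, so we minimize them in a thin tube around $S$. A counter $b_i$ records the unexpected curvature that constraint $i$ has shown so far. The integer $r_i$ is the number of leading eigenvalues of $P_i$ that we treat as outliers.

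**Algorithm 1** (input: integers $k\ge1$ and $r_1,\dots,r_m\ge0$).

Set $x^0=0$, $b_1=\dots=b_m=0$ and $t=1$. While $t\le k$, repeat the following.

1. With $\rho_t=12Rt^{-3/2}$, compute
$$y\in\arg\min\Big\{\max_i\big[\underline f_i(x)-\tfrac12\rho_t^2b_i\big]:\ x\in\mathbb X,\ \operatorname{dist}(x,S)\le\rho_t\Big\}.$$
2. Probe $y$, obtaining $v$ and $a_1,\dots,a_m$.
3. If $\|a_i\|^2\le2\sigma_{i,r_i+1}$ for all $i$, make a *serious step*: set $x^t=y$, add $(a_i^Tv)^2$ to each $b_i$, and increase $t$ by one.
4. Otherwise make a *null step*: select one index $i$ that fails the test, and probe $a_i$.

Return $x^k$.

## 3 Complexity Analysis

Write $\operatorname{eig}_j$ for the $j$-th largest eigenvalue. We work throughout with the following class of instances.

**Assumption 1 (Spectral Bounds).** The set $\mathbb X$ is as in Section 1. Each $P_i$ is symmetric and PSD, with $\operatorname{eig}_j(P_i)\le\sigma_{ij}$ for $j\le n$. Each $(\sigma_{ij})_{j\ge1}$ is a given nonincreasing sequence of nonnegative numbers.

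The ratio $\Psi_k/k$ is nonincreasing in $k$, since a larger $k$ allows more deletions and averages over a longer window. Hence $k_\varepsilon$ is finite, and

$$\Phi(ck)\le\Phi(k)/c^2\qquad\text{for all integers }c,k\ge1.\tag{4}$$

### 3.1 Lower Bounds

The hard instances consist of a chain of $T$ links, in which constraint $i$ gives weight $w_{ij}$ to link $j$.

**Definition 1.** A nonnegative $m\times T$ array $(w_{ij})$ is *admissible with level* $\omega>0$ if:

- the $j$-th largest entry of row $i$ is at most $\sigma_{ij}$, for all $i$ and $j\le T$;
- some $\lambda\ge0$ with $\sum_i\lambda_i=1$ satisfies $\sum_i\lambda_iw_{ij}\ge\omega$ for every $j$.

Given such an array and vectors $e_1,\dots,e_{T+1}\in\mathbb R^n$, put

$$d_j=\tfrac12(e_j-e_{j+1}),\qquad \beta=\frac{\omega R}{4T\sqrt{T+1}},\qquad\Gamma=\frac{\omega R^2}{8T(T+1)},$$

and define

$$
f_i(x)=\frac12\sum_{j=1}^Tw_{ij}(d_j^Tx)^2+\beta\Big(\frac R{\sqrt{T+1}}-e_1^Tx\Big).\tag{5}
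$$

In this subsection, $\mathbb X$ is the ball of radius $R$.

**Lemma 1 (Chain Inequality).** *For any vectors $e_j$, the functions (5) satisfy*

$$F(x)\ge\Gamma-\beta e_{T+1}^Tx\qquad\text{for all }x.\tag{6}$$

*If the $e_j$ are orthonormal, then Assumption 1 holds and $F^*\le0$.*

*Proof.* Let $s=(e_1-e_{T+1})^Tx=2\sum_jd_j^Tx$. By Cauchy–Schwarz, $\sum_j(d_j^Tx)^2\ge s^2/(4T)$. Therefore

$$F(x)\ge\sum_i\lambda_if_i(x)\ge\frac{\omega s^2}{8T}-\beta s+2\Gamma-\beta e_{T+1}^Tx.$$

The first two terms on the right sum to at least $-2T\beta^2/\omega=-\Gamma$, which proves (6).

Now let the $e_j$ be orthonormal. The matrix $D=[d_1\cdots d_T]$ has spectral norm at most one, and $P_i=D\operatorname{diag}(w_{i1},\dots,w_{iT})D^T$. So $P_i$ has rank at most $T$, and its eigenvalues are bounded by the sorted entries of row $i$. Finally, every $f_i$ vanishes at $R(T+1)^{-1/2}\sum_je_j\in\mathbb X$. ∎

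The next lemma connects these instances to (2).

**Lemma 2 (Allocation of Weights).** *If $\Psi_{2T}>0$, there is an admissible $m\times T$ array with level $\omega=\Psi_{2T}/(4T)$. For this level, $\Gamma\ge\Phi(2T)/8$.*

*Proof.* See Appendix A. ∎

**Theorem 1 (Lower Bound).** *Let $k\ge0$, $\nu\ge1$ and $n\ge k\nu+k+3$. Consider a deterministic algorithm that uses $k$ rounds, in each of which up to $\nu$ vectors are multiplied by all the Hessians. On some instance satisfying Assumption 1, its error is at least $\Phi(2k+2)/8$. This holds even if the exact eigenvalues of every $P_i$ are disclosed in advance.*

*Proof.* Put $T=k+1$. We may assume $\Psi_{2T}>0$, and we take the array of Lemma 2. The eigenvalues of the Hessians in (5) are the same for all orthonormal choices of the $e_j$, so they can be disclosed. Fix a unit vector $e_1$, which determines the linear terms.

When the vectors of round $t$ arrive, choose a unit vector $e_{t+1}$ orthogonal to $e_1,\dots,e_t$ and to all vectors sent so far. For each vector $v$ of this round, return $\sum_{j\le t}w_{ij}d_jd_j^Tv$ as the value of $P_iv$. When $\hat x$ is returned, choose a unit vector $e_{T+1}$ orthogonal to $e_1,\dots,e_T$, to all vectors sent, and to $\hat x$. The dimension permits these choices.

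For $j>t$, the vector $d_j$ is orthogonal to every vector of round $t$. All answers therefore agree with the final instance (5). By Lemma 1, $F(\hat x)-F^*\ge\Gamma\ge\Phi(2k+2)/8$. ∎

The eigenvalues determine the Frobenius norms. Theorem 1 therefore covers PC²PM with any deterministic rule that computes step sizes, momentum or averages from these norms and the observed products.

Two natural ways of strengthening the algorithms do not help either, under the conditions stated below.

**Theorem 2 (Single Products).** *Suppose that $\sigma_{ij}=\sigma_j$ for all $i$. Let $k\ge1$ and $n\ge mk+4k+2$. Consider a deterministic algorithm that adaptively chooses at most $mk$ pairs $(i,v)$ and receives $P_iv$ after each choice. On some instance satisfying Assumption 1, its error is at least $\Phi(32k)$.*

**Theorem 3 (Randomized Algorithms).** *Suppose that $\inf_{i,j}\sigma_{ij}>0$. For each $k\ge0$ there is an $n_0$, depending on $k$, $m$ and the bounds, with the following property. If $n\ge n_0$, every randomized algorithm with $k$ rounds of one vector each has, on some instance satisfying Assumption 1, error at least $\Phi(2k+2)/32$ with probability at least $0.9$.*

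The proofs are in Appendices B.1 and B.2. Theorem 2 gives claim (iii) of the introduction on taking $k=\lfloor(k_\varepsilon-1)/32\rfloor$. Theorem 3 gives claim (iv), because $\Phi(12k+12)\le\Phi(2k+2)/36$ by (4). Some hypothesis on the bounds is needed in Theorem 3: a single Gaussian vector identifies any finite collection of rank-one Hessians almost surely.

### 3.2 A Matching Upper Bound

We now analyze Algorithm 1 for a general set $\mathbb X$, starting with three lemmas.

**Lemma 3 (Lower Models).** *At all times, $0\preceq N_i\preceq P_i$, and $P_i-N_i$ vanishes on $S$. If $y$ is probed, then, with $S$ and $\underline f_i$ taken before the probe,*

$$a_i\perp S,\qquad f_i(y)=\underline f_i(y)+\tfrac12\operatorname{dist}(y,S)^2(a_i^Tv)^2.\tag{7}$$

*Proof.* Assume inductively that $E=P_i-N_i$ is PSD and vanishes on $S$. If $v^TEv=0$, then $Ev=0$ and $a_i=0$. Otherwise, Cauchy–Schwarz gives $(x^TEv)^2\le(x^TEx)(v^TEv)$ for all $x$. In both cases, $E-a_ia_i^T$ is PSD and annihilates $v$. Since $a_i$ lies in the range of $E$, it is orthogonal to $S$, so $E-a_ia_i^T$ also vanishes on $S$. Finally, $y^TEy=\operatorname{dist}(y,S)^2v^TEv$ and $v^TEv=(a_i^Tv)^2$. ∎

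**Lemma 4 (Minimization in a Tube).** *Let $G:\mathbb R^n\to\mathbb R$ be convex, let $S$ be a subspace, and let $\rho>0$. Let $y$ minimize $G$ over $\{x\in\mathbb X:\operatorname{dist}(x,S)\le\rho\}$. Let $v$ be the unit vector in the direction of $y-\Pi_Sy$, with $v=0$ if $y\in S$. Then, for all $x\in\mathbb X\cap S$ and $z\in\mathbb X$,*

$$G(y)\le(1-\theta)G(x)+\theta G(z),\qquad\theta=\min\{1,\rho/|v^Tz|\},$$

*where $\rho/0=\infty$.*

*Proof.* Take $0\le\theta'<\theta$ and put $w=(1-\theta')x+\theta'z$, so that $v^Tw<\rho$. For small $s>0$, the point $y+s(w-y)$ is feasible for the tube problem. This is clear if $\operatorname{dist}(y,S)<\rho$. If $\operatorname{dist}(y,S)=\rho$, the squared distance to $S$ has derivative $2\rho(v^Tw-\rho)<0$ at $s=0$.

Optimality of $y$ and convexity now give $G(y)\le G(w)\le(1-\theta')G(x)+\theta'G(z)$. Let $\theta'\uparrow\theta$. ∎

**Lemma 5 (Null Steps and Counters).** *At most $2r_i$ null steps select the index $i$. Moreover, every counter stays at or below*

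$$B:=\max_i\Big(4r_i\sigma_{i,r_i+1}+2\sum_{j=r_i+1}^{r_i+k}\sigma_{ij}\Big).\tag{8}$$

*Proof.* Fix $i$. Let $\Pi$ project onto the span of $\min\{r_i,n\}$ leading eigenvectors of $P_i$, and let $\Pi'=I-\Pi$. Then $\operatorname{eig}_j(\Pi'P_i\Pi')\le\sigma_{i,r_i+j}$. Every vector $a_i$ produced by (3) satisfies $a_ia_i^T\preceq P_i$, so $\|\Pi'a_i\|^2\le\sigma_{i,r_i+1}$.

Suppose that a null step selects $i$. Then $\|a_i\|^2>2\sigma_{i,r_i+1}$, and hence $\|\Pi a_i\|^2>\|a_i\|^2/2$. The vector $a_i$ is orthogonal to $S$ at the start of this iteration and belongs to $S$ at its end. So $\operatorname{tr}(\Pi\Pi_S)$ increases by more than $1/2$. This trace never decreases and lies in $[0,r_i]$, which proves the first claim.

In a serious step,

$$(a_i^Tv)^2\le2\|a_i\|^2\|\Pi v\|^2+2\|\Pi'a_i\|^2\le4\sigma_{i,r_i+1}\|\Pi v\|^2+2\|\Pi'a_i\|^2.$$

Sum this over the serious steps. The nonzero vectors $v$ are orthonormal, so $\sum\|\Pi v\|^2\le r_i$. The matrix $M=\sum\Pi'a_ia_i^T\Pi'$ has rank at most $k$, and $M\preceq\Pi'P_i\Pi'$ by Lemma 3. Hence $\sum\|\Pi'a_i\|^2=\operatorname{tr}M\le\sum_{j=r_i+1}^{r_i+k}\sigma_{ij}$. ∎

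Let $\ell$ be the minimum over $\mathbb X$ of $\max_i\underline f_i$, formed with the final models. Lemma 3 shows that $\ell\le F^*$.

**Proposition 1.** *Under Assumption 1, Algorithm 1 uses at most $k+4\sum_ir_i$ rounds, and*

$$F(x^k)-\ell\le1152\,\frac{BR^2}{k^3}.$$

*Proof.* See Appendix B.3. ∎

We can now state the main result.

**Theorem 4 (Round Complexity).** *Fix $m$, $R$, the bounds $\sigma_{ij}$ and $\varepsilon>0$. Let $\mathcal N(\varepsilon)$ be the least number of rounds with which a deterministic algorithm guarantees error at most $\varepsilon$ on all instances satisfying Assumption 1, in all dimensions. Then*

$$\frac{k_\varepsilon}6-1\le\mathcal N(\varepsilon)\le972\,k_\varepsilon.$$

*Proof.* If $k$ rounds suffice, Theorem 1 and (4) give $\Phi(6k+6)\le\Phi(2k+2)/9\le\varepsilon$. Thus $k_\varepsilon\le6k+6$.

Conversely, given $k$, let $r^*$ attain the minimum in (2), and run Algorithm 1 with $r_i=2r_i^*$. Since $r_i^*\le k$,

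$$r_i^*\sigma_{i,2r_i^*+1}\le\sum_{j=r_i^*+1}^{2r_i^*}\sigma_{ij}\le\Psi_k.$$

Hence $B\le10\Psi_k$. By Proposition 1, at most $9k$ rounds give $F(x^k)-\ell\le11520\,\Phi(k)$. For $k=108k_\varepsilon$, this is at most $\varepsilon$ by (4). ∎

## 4 Implementation

### 4.1 Storage and Computation

A probe needs only the products $P_iv$, so it can use the column-wise storage of [4]. Each $N_i$ is kept in factored form and gains at most one vector per round. The subproblem in step 1 involves these low-rank models and one cylinder constraint, and it requires no access to the Hessians.

This subproblem is more demanding than the componentwise updates of PC²PM. We assume exact arithmetic and make no claim about running time.

### 4.2 Stopping Criteria, Infeasibility and General Objectives

Since $x^k\in S$, both $F(x^k)$ and $\ell$ can be computed without further rounds. Their difference certifies the accuracy.

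In particular, the run in the proof of Theorem 4 ends in one of two ways. If $\ell>0$, the system $f_1,\dots,f_m\le0$ has no solution in $\mathbb X$. If $\ell\le0$, then $x^k$ violates no inequality by more than $\varepsilon$. The instances in Theorem 1 have $F^*\le0$ and $F(\hat x)\ge\Gamma$, so the lower bound applies to this feasibility task too.

Now consider minimizing a convex quadratic $f_0$ over $\mathbb X$ subject to $f_1,\dots,f_m\le0$. Suppose that the optimal value $f^*$ lies in a known interval of length $\Delta\ge\varepsilon$. Form $k_\varepsilon$ from the bounds of all $m+1$ Hessians, and apply the test above to $f_0-\eta,f_1,\dots,f_m$.

The test either proves $f^*>\eta$, or returns a point with $f_0\le\eta+\varepsilon$ and $f_i\le\varepsilon$ for $i\ge1$. Start at the upper end of the interval and then bisect on $\eta$. After at most $972k_\varepsilon(1+\lceil\log_2(\Delta/\varepsilon)\rceil)$ rounds, we have a point with $f_0\le f^*+2\varepsilon$ and violations at most $\varepsilon$. No constraint qualification is needed.

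## 5 Examples

### 5.1 Frobenius, Trace and Schatten Norms

Take all $r_i=0$. By Lemma 5 no null step occurs, so the test in step 3 can be dropped and the algorithm needs no spectral information. Applying Proposition 1 with the true eigenvalues shows that, after at most $k$ rounds,

$$F(x^k)-F^*\le\frac{2304R^2}{k^3}\max_i\sum_{j\le\min\{k,n\}}\operatorname{eig}_j(P_i).\tag{9}$$

**Corollary 1.** *Let $1\le p\le\infty$ and $m,k\ge1$. Consider all instances of (1), in all dimensions, whose Hessians have Schatten $p$-norm at most $L$. The best worst-case error of a deterministic $k$-round algorithm lies between*

$$\frac{LR^2}{8(k+1)^{1+1/p}(k+2)}\qquad\text{and}\qquad\frac{2304\,LR^2}{k^{2+1/p}}.$$

*Proof.* The upper bound follows from (9) and Hölder's inequality. For the lower bound, repeat the proof of Theorem 1 with all weights equal to $L(k+1)^{-1/p}$. ∎

This gives order $k^{-5/2}$ for the Frobenius norm and $k^{-3}$ for the trace. The lower bound here is the classical chain, rescaled, and the exponents agree with those of [9] for one quadratic. The new point is that any number of constraints costs only a constant factor.

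### 5.2 Decaying Spectra

If all Hessians share the bounds $\sigma_j$, then $\Psi_k=\sum_{j=r+1}^{r+k}\sigma_j$ with $r=\lfloor k/m\rfloor$. Put $\kappa=R^2/\varepsilon$ and assume $\kappa\ge1$. Theorem 4 yields the following orders of magnitude, with constants that depend only on $\alpha$.

| Bounds $\sigma_j$ | $\Psi_k$ | Deterministic rounds $\mathcal N(\varepsilon)$ |
|---|---|---|
| $j^{-\alpha}$, $0\le\alpha<1$ | $k^{1-\alpha}$ | $\kappa^{1/(2+\alpha)}$ |
| $1/j$ | $\log(1+\min\{m,k\})$ | $\big(\kappa\log(1+\min\{m,\kappa\})\big)^{1/3}$ |
| $j^{-\alpha}$, $\alpha>1$ | $\min\{1,m/k\}^{\alpha-1}$ | $\min\{\kappa^{1/3},(m^{\alpha-1}\kappa)^{1/(2+\alpha)}\}$ |
| $e^{-j}$ | $e^{-k/m}$ | $m\log(1+\kappa^{1/3}/m)$ |
| $1,0,0,\dots$ | $1$ if $k<m$, otherwise $0$ | $\min\{\kappa^{1/3},m\}$ |

The decay $1/j$ is a threshold. For the slower decays in the table, the number of constraints does not matter. At the threshold it enters through a logarithm. For the faster decays, $\kappa^{1/3}$ constraints remove every advantage over a plain trace bound.

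### 5.3 Multiple Kernel Learning

The 1-norm soft margin problem in [4, 8] is an instance of (1). Its Hessians have trace at most a normalization constant $\tau$. Its feasible set is the intersection of the box $[0,C]^n$ with a hyperplane through the origin, so $R\le C\sqrt n$.

By (9), the error after $k$ rounds is at most $2304\,\tau C^2n/k^3$, for any number and choice of kernels. Our lower bounds are proved on the ball, so we do not claim optimality on this particular feasible set.

## 6 Conclusion and Future Works

Formula (2) gives the deterministic round complexity of (1) in high dimension, up to absolute constants. It limits every deterministic modification of PC²PM that keeps the same access to the Hessians, and Algorithm 1 reaches that limit. We have not determined the rate of PC²PM itself.

Three questions remain. The first is the randomized complexity when the dimension is polynomial in the number of rounds, or when the eigenvalue bounds tend to zero. The second is whether the bisection factor of Section 4.2 is necessary. The third is whether the optimal number of rounds can be reached with updates as cheap as those of PC²PM.

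## Appendix A: Allocation Rule for the Weights

We prove Lemma 2. Put $K=2T$ and $\Psi=\Psi_K>0$.

**Multipliers.** The window sum $H_i(r)=\sum_{j=r+1}^{r+K}\sigma_{ij}$ is nonincreasing in $r$. Let $\bar r_i$ be the number of $r\in\{0,\dots,K\}$ with $H_i(r)\ge\Psi$. If $\sum_i\bar r_i\le K$, then $H_i(\bar r_i)<\Psi$ for every $i$, which contradicts (2). We can therefore choose integers $0\le r_i\le\bar r_i$ with $\sum_ir_i=K$. Set $\lambda_i=r_i/K$.

**Truncation.** Let $\tilde\sigma_{ij}=\min\{\sigma_{ij},\Psi/r_i\}$ if $r_i\ge1$, and $\tilde\sigma_{ij}=0$ otherwise. We claim that

$$\sum_{j=1}^K\tilde\sigma_{ij}\ge\Psi\qquad\text{whenever }r_i\ge1.$$

If $\sigma_{i,r_i}\ge\Psi/r_i$, the first $r_i$ terms already sum to $\Psi$. Otherwise $\tilde\sigma_{ij}=\sigma_{ij}$ for all $j\ge r_i$. By monotonicity, the sum is then at least $H_i(r_i-1)$, which is at least $\Psi$ because $r_i\le\bar r_i$.

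Consequently, the entries of the $m\times K$ array $(\lambda_i\tilde\sigma_{ij})$ lie in $[0,\Psi/K]$ and sum to at least $\Psi$.

**Balancing.** We permute each row so that any two column sums differ by at most $\Psi/K$. Add the rows one at a time, placing larger entries in columns with smaller current sums. For two columns with current sums $s\le s'$ and new entries $a\ge a'$, the new difference is $(s'-s)-(a-a')$. Both brackets lie in $[0,\Psi/K]$, so the property is preserved.

**Selection.** At least $T$ columns now have sum at least $\Psi/(2K)$. Otherwise more than $T$ columns would be below $\Psi/(2K)$, and all columns would be below $3\Psi/(2K)$. The total would then be less than $T\Psi/(2K)+3T\Psi/(2K)=\Psi$, a contradiction.

Keep $T$ such columns, and let $w_{ij}$ be the corresponding permuted values of $\tilde\sigma$. Row $i$ consists of values $\tilde\sigma_{ij}\le\sigma_{ij}$ with distinct indices $j$. The array is therefore admissible with level $\omega=\Psi/(4T)$. Finally,

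$$\Gamma=\frac{R^2\Psi}{32T^2(T+1)}\ge\frac{R^2\Psi}{64T^3}=\frac{\Phi(2T)}8.\qquad∎$$

## Appendix B: Proofs in Section 3

### B.1 Proof of Theorem 2

This time the adversary chooses the weights during the run. We may assume $\Psi_{32k}>0$. Put $T=4k$, $K=8T$ and $g=\lceil m/2\rceil$. Let $\zeta$ be the integer power of two, possibly less than one, with $4T/m\le\zeta<8T/m$. We use $\lambda_i=1/m$ and the level

$$\omega=\frac1m\sum_{l=1}^g\sigma_{\lceil l\zeta\rceil}.$$

**Size of the level.** Let $s=\frac1m\sum_{l=1}^m\sigma_{\lceil lK/m\rceil}$. By monotonicity, $\omega\ge s/2$. With $r=\lfloor K/m\rfloor$,

$$\Psi_K\le\int_r^{r+K}\sigma_{\lceil x\rceil}\,dx\le\frac Km\sigma_{r+1}+\int_{K/m}^{K+K/m}\sigma_{\lceil x\rceil}\,dx\le2Ks.$$

In the last step, the first term is at most $Ks$ because $\lceil K/m\rceil\le r+1$. The integral is at most $Ks$ by splitting it into $m$ equal intervals. Hence $\omega\ge\Psi_{32k}/(128k)$, and

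$$\Gamma\ge\frac{\omega R^2}{160k^2}\ge\frac{R^2\Psi_{32k}}{20480k^3}\ge\Phi(32k).$$

**Assigning one link.** Give each Hessian slots $1,2,\dots$, each of which may be used once. For $l\le g$, let $J_l$ be the set of integers in $((l-1)\zeta,l\zeta]$ if $\zeta\ge1$, and let $J_l=\{\lceil l\zeta\rceil\}$ otherwise. Each $J_l$ has $a=\max\{\zeta,1\}$ elements, the largest being $\lceil l\zeta\rceil$. Any two of these sets are equal or disjoint, and each occurs for at most $a/\zeta$ values of $l$.

Suppose that at most $m/4$ Hessians are *barred* from link $j$. For $l=1,\dots,g$, choose a Hessian $i$ that is not barred, has not yet been chosen for this link, and has an unused slot in $J_l$. Use that slot and set $w_{ij}=\sigma_{\lceil l\zeta\rceil}$. All other weights of the link are zero.

Such a Hessian always exists. Over all $T$ links, the set $J_l$ is requested at most $Ta/\zeta$ times, so at most $T/\zeta\le m/4$ Hessians have exhausted it. At most $m/4$ Hessians are barred, and at most $g-1<m/2$ have already been chosen.

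A weight placed in slot $h$ is at most $\sigma_h$, and every link has average weight $\omega$. The final array is therefore admissible with level $\omega$.

**Answering the queries.** Fix a unit vector $e_1$, which together with $\omega$ determines the affine terms in (5). Split the queries into consecutive groups of size $\lfloor m/4\rfloor+1$. When the last query of group $j$ arrives, do two things before answering it:

- choose a unit vector $e_{j+1}$ orthogonal to $e_1,\dots,e_j$ and to all query vectors so far;
- assign link $j$, barring the Hessians named in the other queries of the group.

Answer every query using the links assigned so far.

Since $mk<T(\lfloor m/4\rfloor+1)$, fewer than $T$ groups are completed. After the output, choose the remaining vectors $e_j$ in the same way and also orthogonal to $\hat x$. Assign the remaining links, barring from the first of them the Hessians named in the incomplete group.

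Consider a query $(i,v)$ in group $j$. All links $l>j$ have $d_l\perp v$. Link $j$ either was included in the answer or has $w_{ij}=0$. So all answers agree with the final instance (5). Since $e_{T+1}\perp\hat x$, Lemma 1 shows that the error is at least $\Gamma$. ∎

### B.2 Proof of Theorem 3

We use two standard facts about a symmetric matrix $W$ with independent $N(0,1/n)$ entries above the diagonal and $N(0,2/n)$ entries on it. First, $\|W\|\to2$ in probability. Second, suppose that orthonormal vectors $v_1,v_2,\dots$ are chosen adaptively from the earlier products and from independent randomness. Let $Q_t$ project onto $\operatorname{span}\{v_1,\dots,v_{t-1}\}^\perp$. Then, conditionally on the past,

$$Q_tWv_t\sim N\big(0,(Q_t+v_tv_t^T)/n\big).\tag{10}$$

This is a consequence of orthogonal invariance; see [14].

**The random instance.** Put $T=k+1$ and take the array of Lemma 2. Let

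$$\bar\sigma=\max_i\sigma_{i1},\qquad\delta=\tfrac1{24}\min\Big\{\inf_{i,j}\sigma_{ij},\ \Gamma/R^2\Big\}.$$

Draw $e_1,\dots,e_{T+1}$ uniformly from the unit sphere and draw copies $W_1,\dots,W_m$ of $W$, all independently. Multiply the $i$-th function in (5) by $1/2$ and add $\frac\delta2x^T(3I+W_i)x$. The Hessians become

$$P_i=A_i+\delta(3I+W_i),\qquad A_i=\tfrac12\sum_{j=1}^Tw_{ij}d_jd_j^T.$$

As $n\to\infty$, the Gram matrix of the $e_j$ tends to the identity in probability. With probability tending to one, its norm is at most $3/2$ and all $\|W_i\|\le3$. On this event, $P_i\succeq0$ and $\operatorname{eig}_j(P_i)\le\frac34\sigma_{ij}+6\delta\le\sigma_{ij}$, so Assumption 1 holds.

On the same event, (6) and evaluation at $R\sum_je_j/\|\sum_je_j\|$ give

$$F(\hat x)\ge\tfrac12\big(\Gamma-\beta e_{T+1}^T\hat x\big),\qquad F^*\le3\delta R^2+o_P(1)\le\Gamma/8+o_P(1).\tag{11}$$

Here $o_P(1)$ tends to zero in probability and does not depend on the algorithm. It remains to show that $e_{T+1}^T\hat x$ is small.

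**A comparison process.** Fix the seed of the algorithm. By linearity, we may assume that its vectors $v_1,\dots,v_k$ are orthonormal. Put $v_T=\hat x/R$, so that $\|v_T\|\le1$.

Since $P_i$ is symmetric, the only new information in round $t$ consists of the vectors $Q_tP_iv_t$. Given all the $e_j$ and the past, (10) shows that these are independent Gaussian vectors. They have means $Q_t(A_i+3\delta I)v_t$ and covariance $\delta^2(Q_t+v_tv_t^T)/n$. Let $\mathsf P$ be the joint law of the $e_j$ and these responses.

Define a second law $\mathsf Q$ in the same way, except that in round $t$ the matrix $A_i$ in the mean is replaced by

$$A_i^t=\tfrac12\sum_{j\le t}w_{ij}d_jd_j^T.$$

Under $\mathsf Q$, the vector $v_t$ is independent of $e_{t+1},\dots,e_{T+1}$. For $t\le T$, put

$$Z_t=\frac n4\sum_{j=t+1}^{T+1}(e_j^Tv_t)^2.$$

For fixed $v$ with $\|v\|\le1$, the even moments of $\sqrt n\,e_j^Tv$ are at most those of a standard Gaussian variable. Therefore $\mathbb E_{\mathsf Q}\exp(Z_t)\le2^{T/2}$.

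**The divergence recursion.** Let $D_t$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)$, restricted to the $e_j$ and the first $t$ rounds. Then $D_0=0$. The variational inequality $\mathbb E_{\mathsf P}Z\le\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)+\log\mathbb E_{\mathsf Q}\exp(Z)$ gives

$$\mathbb E_{\mathsf P}Z_t\le D_{t-1}+T.\tag{12}$$

The squared distance between the two means in round $t$ is at most

$$\|(A_i-A_i^t)v_t\|^2\le\frac{\bar\sigma^2}4\Big(\sum_{j>t}|e_j^Tv_t|\Big)^2\le\frac{\bar\sigma^2TZ_t}n.$$

Both means lie in the range of $Q_t$, and the common covariance is at least $\delta^2Q_t/n$. By the chain rule and the formula for the divergence between Gaussians,

$$D_t\le D_{t-1}+C\,\mathbb E_{\mathsf P}Z_t,\qquad C=\frac{m\bar\sigma^2T}{2\delta^2}.$$

Together with (12), this gives $D_t+T\le T(1+C)^t$. Applying (12) with $t=T$, we obtain

$$\mathbb E_{\mathsf P}(e_{T+1}^T\hat x)^2\le\frac{4R^2T(1+C)^k}n.$$

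This tends to zero, uniformly over algorithms and seeds. By (11), for large $n$ the instance satisfies Assumption 1 and the error is at least $\Gamma/4\ge\Phi(2k+2)/32$, with probability at least $0.9$. Averaging over the seed, and then fixing a suitable instance, proves the theorem. ∎

### B.3 Proof of Proposition 1

A serious step costs at most one round, and a null step costs at most two. The bound on the number of rounds therefore follows from Lemma 5.

Let $z\in\mathbb X$ attain $\ell$. The models only increase during the run, so $\underline f_i(z)\le\ell$ at all times. Let $b_i^t\in[0,B]$ be the counters after serious step $t$, with $b_i^0=0$. Put $\rho_0=\rho_1$, and define

$$\gamma_t=\max_i\big[f_i(x^t)+\tfrac12\rho_t^2(B-b_i^t)\big]-\ell,\qquad\eta_t=\tfrac12B\rho_t^2.$$

Then $F(x^t)-\ell\le\gamma_t$. Null steps change neither the current point nor the counters.

**One serious step.** Take $S$ and the models as they are when the subproblem of serious step $t$ is solved. Up to an additive constant, that subproblem minimizes the convex function

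$$G(x)=\max_i\big[\underline f_i(x)+\tfrac12\rho_t^2(B-b_i^{t-1})\big].$$

We bound $G$ at three points.

- By (7), $f_i(x^t)\le\underline f_i(x^t)+\frac12\rho_t^2(b_i^t-b_i^{t-1})$. Hence $\ell+\gamma_t\le G(x^t)$.
- The models are exact at $x^{t-1}\in S$, and $\rho_t\le\rho_{t-1}$. Hence $G(x^{t-1})\le\ell+\gamma_{t-1}$.
- The counters are nonnegative. Hence $G(z)\le\ell+\eta_t$.

Let $v_t$ be the vector $v$ of this step, and put $\xi_t=|v_t^Tz|$. Lemma 4 gives

$$\gamma_t\le(1-\theta_t)\gamma_{t-1}+\theta_t\eta_t,\qquad\theta_t=\min\{1,\rho_t/\xi_t\}.\tag{13}$$

The nonzero vectors $v_t$ are orthonormal, so $\sum_t\xi_t^2\le R^2$.

**Solving the recursion.** We prove by induction that $\gamma_t\le16\eta_t$. Since $\rho_1\ge R$, we have $\theta_1=1$ and $\gamma_1\le\eta_1$.

Let $t\ge2$ and $s=\lfloor t/2\rfloor$. We first show that

$$\prod_{j=s+1}^t(1-\theta_j)\le\frac1{54}.\tag{14}$$

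This is immediate if some $\theta_j$ in the product equals one. Otherwise, the inequality between the harmonic and quadratic means gives

$$\sum_{j=s+1}^t\theta_j\ge\rho_t\sum_{j=s+1}^t\frac1{\xi_j}\ge\frac{\rho_t(t-s)^{3/2}}R\ge\frac{12}{2^{3/2}}>\log54,$$

and (14) follows from $1-\theta\le\exp(-\theta)$.

For $s<j\le t$ we have $\eta_j\le8\eta_t$, so (13) gives $\gamma_j-8\eta_t\le(1-\theta_j)(\gamma_{j-1}-8\eta_t)$. Also $s\ge t/3$, so the induction hypothesis gives $\gamma_s\le16\eta_s\le432\eta_t$. By (14),

$$\gamma_t\le8\eta_t+\frac{432}{54}\eta_t=16\eta_t.$$

At $t=k$, this yields $F(x^k)-\ell\le8B\rho_k^2=1152BR^2/k^3$. ∎
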